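\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textbf{(\arabic*)}, leftmargin=25pt, itemsep=3pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\Yv}{\boldsymbol{Y}}
\newcommand{\Wv}{\boldsymbol{W}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Sigv}{\boldsymbol{\Sigma}}
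\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lag}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{High-dimensional limit theorems for SGD: Long Memory and Critical Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove high-dimensional scaling limits for online SGD when each update is an arbitrary, dimension-dependent average of past gradients. Jagannath, Jones-McCormick and Sarangian treated Polyak momentum with a fixed parameter $\beta$ and found the effective dynamics of SGD with a rescaled step-size. We determine how far this equivalence extends and what replaces it. In dimension $n$, with effective step-size of order $1/n$, there are two thresholds. Summary statistics with bounded Hessians follow SGD whenever $1-\beta\gg n^{-1}$. Fluctuations of norms and Gram matrices depart from SGD much earlier, at $1-\beta\asymp n^{-1/2}$. There the limit acquires an explicit drift and offset, which depend on the averaging weights only through their mean and their Gini coefficient. At $1-\beta\asymp n^{-1}$ we obtain a limit with memory for isotropic models. The results also cover Nesterov and quasi-hyperbolic momentum, delayed gradients and scalar preconditioners. We work them out for Spiked Tensor PCA and for Single and Multi-Index Models.
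\end{abstract}

\maketitle

\section{Introduction}

Most implementations of stochastic gradient descent (SGD) step along an average of past gradients. The length of this average is a tuning parameter, and nothing forces it to stay bounded as the model grows. It is therefore natural to ask how long the memory must be, relative to the dimension, before it changes the course of training.

Without memory, high-dimensional limits of online SGD go back to Saad and Solla \cite{SS}. Ben Arous, Gheissari and Jagannath \cite{BGJ} gave general conditions under which finitely many summary statistics converge to an ODE or an SDE. At the critical step-size its drift contains a ``population corrector''. Subsequent work treats general covariances \cite{CPPS}, fluctuations in least squares and single-index models \cite{BGH,Ran}, and universality \cite{GJ}.

For Polyak momentum \cite{Pol} in fixed dimension, Wang et al.\ \cite{WMWLL} showed that the iterates are weakly approximated by SGD when the memory is polynomially shorter than the training horizon. Gitman et al.\ \cite{GLZX} expanded the stationary loss of quasi-hyperbolic momentum \cite{MY} on quadratics to second order in the step-size. In high dimensions, momentum parameters tending to one have been studied model by model. Rattray and Saad \cite{RS} used statistical mechanics. Rigorous results are available for quadratic problems \cite{PP,FEGPP,YV}, and Everett and Paquette \cite{EP} recently obtained phase diagrams for sparse least squares and logistic regression. In \cite{PP,EP} momentum enters the limit once its memory is comparable with the learning timescale.

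Our starting point is the theorem of Jagannath, Jones-McCormick and Sarangian \cite[Theorem 2.3]{JJS}. It brings Polyak momentum into the general framework of \cite{BGJ}, diffusive limits included. For fixed $\beta$ and step-size $\delta$, the limit is that of SGD with step-size $\delta/(1-\beta)$. The error bounds in its proof degenerate as $\beta\to1$.

\subsection{Contributions}

We replace the fixed geometric weights of \cite{JJS} by any sequence of probability distributions on the lags. The outcome is governed by the mean lag $\tau_n$, measured in macroscopic time, and by the size $\kappa_n$ of the Hessians of the statistics.
\begin{enumerate}
\item If $\kappa_n\tau_n\to0$, then under two regularity conditions the limit is that of SGD (Theorem~\ref{thm:main}). Both conditions are automatic when $\kappa_n^2\tau_n\to0$. Our moment assumptions are weaker than those of \cite{BGJ,JJS}, and the cross-correlation assumption of \cite{JJS} is not used.
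\item If $\tau_n\to0$ and $\kappa_n\tau_n$ is of order one, the limit contains a \emph{memory corrector} and a \emph{memory offset} (Theorem~\ref{thm:crit}). Thus a memory that is negligible on the learning timescale can change the effective dynamics. To our knowledge this regime has not been identified before.
\item If the lags are macroscopic, we find the limit for isotropic models and every lag distribution (Theorem~\ref{thm:macro}). For geometric lags it reduces to second-order equations of the kind found in \cite{RS,EP}.
\end{enumerate}
The last two results show that the range of memories in the first is sharp. We also show that neither regularity condition can be dropped (Proposition~\ref{prop:counter}). The same examples show that \cite[Theorem 2.3]{JJS} needs an additional hypothesis when the Hessians have the largest size it permits.

The proof uses the familiar auxiliary sequence that takes plain SGD steps; see \cite{GFJ,WMWLL}. We regard the iterate as a barycentre of this sequence and compute the resulting Jensen gap uniformly in time.

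\section{Main Result}\label{sec:main}

We begin with short memories and then treat critical and macroscopic ones. The proofs are in the appendices.

Let $y_1,y_2,\dots$ be i.i.d.\ with law $P_n$, independent of the initial point $x_0\in\RR^{p_n}$. Let $G(x,y)\in\RR^{p_n}$ be a measurable vector field. The main case is $G=\nabla L_n$. Taking $G=\eta_n(x,y)\nabla L_n(x,y)$ gives the adaptive step-sizes of \cite{JJS}. Given an effective step-size $\eps=\eps_n\to0$ and a probability vector $(w_j)_{j\ge0}$ depending on $n$, consider
\begin{equation}\label{eq:alg}
x_\ell=x_{\ell-1}-\eps\sum_{j=0}^{\ell-1}w_j\,G(x_{\ell-1-j},y_{\ell-j}).
\end{equation}
Let $J,J'$ be independent with law $w$, and put
\[
\tau_n=\eps\,\EE J,\qquad \gamma_n=\eps\,\EE(J-J')_+\le\tau_n .
\]
The ratio $\gamma_n/\tau_n$ is the Gini coefficient of $J$. Some examples follow.
\begin{center}
\renewcommand{\arraystretch}{1.3}
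\begin{tabular}{l|c|c|c}
 & $w_j$ & $\tau_n$ & $\gamma_n/\tau_n$\\\hline
Polyak, step-size $\delta=(1-\beta)\eps$ & $(1-\beta)\beta^j$ & $\eps\beta/(1-\beta)$ & $1/(1+\beta)$\\
Quasi-hyperbolic & $(1-\nu)\mathbf 1_{j=0}+\nu(1-\beta)\beta^j$ & $\eps\nu\beta/(1-\beta)$ & $1-\nu\beta/(1+\beta)$\\
Delay $D$ & $\mathbf 1_{j=D}$ & $\eps D$ & $0$
\end{tabular}
\end{center}
Nesterov momentum, written at its look-ahead points, is the case $\nu=\beta$.

Let $\uv_n\in C^3(\RR^{p_n};\RR^d)$ be summary statistics, with $d$ fixed, and let $D_K=\{x:\|\uv_n(x)\|\le K\}$. Let $x(t)$ be the linear interpolation with $x(\eps\ell)=x_\ell$, and write $\uv_n(t)=\uv_n(x(t))$. Derivatives are measured in operator norm, $\|\cdot\|_p$ is the $L^p$ norm, and $A[v,v']=\langle v,Av'\rangle$. Set
\[
b(x)=\EE\, G(x,y),\quad \xi=G-b,\quad V(x)=\EE\,\xi\otimes\xi,\quad \cA_n=\langle b,\nabla\rangle,\quad \cL_n=\tfrac12\langle V,\nabla^2\rangle .
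\]
For each coordinate $u$ of $\uv_n$ put
\[
\chi^u=\tfrac{\eps}{2}\langle\nabla^2u,\xi\otimes\xi-V\rangle,\qquad \Gamma^u=-\langle\nabla u,\xi\rangle+\chi^u,
\]
and let $\Gam(x,y)\in\RR^d$ have coordinates $\Gamma^u$. The next two definitions adapt those of \cite{BGJ,JJS}.

\begin{definition}\label{def:loc}
Let $\kappa_n\ge1$ and $\eps\kappa_n\to0$. The statistics are \textbf{localizable with curvature $\kappa_n$} if for every $K$ there is $C_K$ such that the following hold for each coordinate $u$, uniformly on $D_K$.
\begin{enumerate}
\item $\|\nabla^2u\|\le C_K\kappa_n$. Also $\|\nabla^3u\|\le C_K$ on all segments with endpoints in $D_K$.
\item $\|b\|\le C_K$ and $\EE\|\xi\|^4\le C_K\eps^{-2}$.
\item Both $X=\langle\nabla u,\xi\rangle$ and $X=\chi^u$ satisfy $\eps\EE X^2\le C_K$ and $\eps\EE[X^2;\eps|X|>\eta]\to0$ for all $\eta>0$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:close}
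Localizable statistics are \textbf{asymptotically closable} if there are $\hv$ and $\Sigv$, with $\hv$ and $\sqrt{\Sigv}$ locally Lipschitz, such that uniformly on every $D_K$,
\[
(-\cA_n+\eps\cL_n)\uv_n-\hv(\uv_n)\to0,\qquad \eps\,\EE\,\Gam\Gam^\top-\Sigv(\uv_n)\to0 .
\]
\end{definition}

Neither definition involves $w$. Two further quantities matter only when $\kappa_n$ is large:
\[
\Lambda_n(K)=\sup_{x\ne x'\in D_K}\frac{\|b(x)-b(x')\|}{\sqrt{\tau_n}+\|x-x'\|},\qquad
s_n(K)=\max_u\sup_{x\in D_K,\ \|v\|=1}\big\|\nabla^2u(x)[v,\xi(x,\cdot)]\big\|_4 .
\]
We read $\tau_n\Lambda_n$ as $0$ when $\tau_n=0$. In all limit theorems, $\Wv$ is a standard Brownian motion and $T$ is any time such that the limiting equation almost surely has a solution on $[0,T]$.

\begin{theorem}\label{thm:main}
Let $\uv_n$ be asymptotically closable with curvature $\kappa_n$, and let $\uv_n(x_0)$ converge in law to $\uv_0$. Suppose that for every $K$,
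\begin{equation}\label{eq:sub}
\kappa_n\tau_n\to0,\qquad \kappa_n\tau_n\Lambda_n(K)\to0,\qquad \eps\tau_ns_n(K)^2\to0 .
\end{equation}
Then $\uv_n(\cdot)$ converges weakly in $C([0,T])$ to the solution, started from $\uv_0$, of
\begin{equation}\label{eq:sde}
\dd\uv_t=\hv(\uv_t)\,\dd t+\sqrt{\Sigv(\uv_t)}\,\dd\Wv_t .
\end{equation}
In particular, this holds whenever $\kappa_n^2\tau_n\to0$.
\end{theorem}

The last sentence follows from the bounds $\Lambda_n=O(\tau_n^{-1/2})$ and $s_n=O(\kappa_n\eps^{-1/2})$. For Polyak momentum and bounded Hessians, the theorem therefore covers all $1-\beta_n\gg\eps$. Suppose next that $b$ is uniformly Lipschitz and the one-dimensional projections of $\xi$ have bounded fourth moments. Then \eqref{eq:sub} reduces to $\kappa_n\tau_n\to0$. For $\kappa_n=\eps^{-1/2}$ this reads $1-\beta_n\gg\sqrt\eps$.

\begin{remark}\label{rem:compare}
Let us compare with \cite[Theorem 2.3]{JJS}, where $\beta$ is fixed and so $\tau_n=O(\eps)$. That theorem assumes
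\[
\kappa_n=O(\eps^{-1/2}),\quad \EE\|\xi\|^8=O(\eps^{-4}),\quad \EE\langle\nabla u,\xi\rangle^4=O(\eps^{-2}),\quad \eps\EE(\chi^u)^2\to0,
\]
together with a bound on cross-correlations. These imply our moment conditions and give $\Sigv=\lim\eps\,\nabla\uv_nV\nabla\uv_n^\top$. After the time change $t\mapsto t/(1-\beta)$, equation \eqref{eq:sde} is the equation of \cite{JJS}. We state the third-derivative bound on segments, and the Lipschitz condition on $\sqrt{\Sigv}$, which is how the proof in \cite{JJS} uses them. With this reading, Theorem~\ref{thm:main} contains that result whenever $\kappa_n=o(\eps^{-1/2})$. Allowing $\chi^u$ to contribute to $\Sigv$ is needed in Section~\ref{sec:index}.

At the endpoint $\kappa_n\asymp\eps^{-1/2}$ with fixed $\beta>0$, we require in addition $\Lambda_n=o(\eps^{-1/2})$ and $s_n=o(\eps^{-1})$. The next result shows that some such requirement is unavoidable.
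\end{remark}

\begin{proposition}\label{prop:counter}
Take Polyak momentum with $\beta=1/4$ and $\eps=1/n$. There are a quadratic statistic $u_n$, with $\kappa_n=\sqrt n$ and $u_n(x_0)=0$, and two sequences of smooth losses with the following properties. Both satisfy Definitions~\ref{def:loc} and~\ref{def:close}, and all hypotheses of \cite[Theorem 2.3]{JJS}, with $\hv=0$ and $\Sigv=0$. The first violates only the second condition in \eqref{eq:sub}, and the second violates only the third. In neither case does $u_n(\cdot)$ converge to $0$.
\end{proposition}

One step of \cite{JJS} that needs extra regularity is the orthogonality, for distinct $j$, of the variables denoted there by $\langle\nabla\Phi_i\otimes\nabla H_j,\nabla^2u_j\rangle$. When $i>j$, the first factor depends on the second. The statistics to which \cite{JJS} applies momentum have bounded Hessians, so this issue does not affect them.

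\subsection{Scaling Limits at Critical Memory}

We now let $\kappa_n\tau_n$ be of order one. We impose a Lindeberg condition on the lags:
\begin{equation}\label{eq:crit}
\tau_n\to0,\qquad \kappa_n\tau_n=O(1),\qquad \kappa_n\EE[\eps J;\eps J>\eta]\to0\quad\text{for all }\eta>0 .
\end{equation}

\begin{definition}\label{def:mem}
The statistics have \textbf{memory corrector} $\cv$ and \textbf{memory offset} $\av$ if $\cv,\av:\RR^d\to\RR^d$ are locally Lipschitz and the following hold.
\begin{enumerate}
\item The derivatives $Db$ and $D^2b$ are bounded by $C_K$ on segments with endpoints in $D_K$.
\item For each $i\le d$, uniformly on every $D_K$,
\[
\tau_n\nabla^2u_i[b,b]-\gamma_n\eps\tr(\nabla^2u_i\,Db\,V)-c_i(\uv_n)\to0,\qquad \gamma_n\eps\cL_nu_i-a_i(\uv_n)\to0 .
\]
\item The function $\av$ depends only on those coordinates $i$ for which $a_i\equiv0$.
\end{enumerate}
\end{definition}

Item (3) holds, for example, if $\av$ is constant or depends only on statistics with bounded Hessians.

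\begin{theorem}\label{thm:crit}
Let $\uv_n$ be asymptotically closable with curvature $\kappa_n$, memory corrector $\cv$ and memory offset $\av$. Let $\uv_n(x_0)$ converge in law to $\uv_0$. Suppose that \eqref{eq:crit} holds and that $\eps\tau_ns_n(K)^2\to0$ for every $K$. Then for every $t_0\in(0,T)$, the process $\uv_n(\cdot)$ converges weakly in $C([t_0,T])$ to $\uv$, where
\begin{equation}\label{eq:sdecrit}
\uv_t=\Yv_t-\av(\Yv_t),\qquad \dd\Yv_t=(\hv+\cv)(\uv_t)\,\dd t+\sqrt{\Sigv(\uv_t)}\,\dd\Wv_t,\qquad \Yv_0=\uv_0 .
\end{equation}
\end{theorem}

Time zero must be excluded, since the statistics move by $-\av(\uv_0)$ while the memory fills up.

\subsection{Scaling Limits at Macroscopic Memory}

For longer memories we assume an isotropic structure. Let $x\in\RR^{n\times k_1}$, and let $\Theta\in\RR^{n\times k_2}$ have orthonormal columns, with $k_1,k_2$ fixed. Write
\begin{equation}\label{eq:mQ}
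x_\perp=x-\Theta\Theta^\top x,\qquad \uv_n=(m,Q)=(\Theta^\top x,\ x_\perp^\top x_\perp).
\end{equation}
We call the model \emph{isotropic} if Definition~\ref{def:loc}(2) holds and there are locally Lipschitz matrix-valued functions $f,\sM,\sC$ such that, uniformly on every $D_K$,
\begin{equation}\label{eq:iso}
\|b-\Theta f(\uv_n)-x_\perp\sM(\uv_n)\|\to0,\qquad \eps\EE\,\xi_\perp^\top\xi_\perp-\sC(\uv_n)\to0,\qquad \eps\|V\|_{\rm op}\to0 .
\end{equation}
For a probability measure $\pi$ on $[0,\infty]$ and a path $Z$, let $(\Pi Z)_t=\int Z_{(t-s)_+}\,\pi(\dd s)$.

\begin{theorem}\label{thm:macro}
Suppose that the model is isotropic, that $\eps J$ converges in law to $\pi$, and that $\uv_n(x_0)$ converges in probability to a constant $(m_0,Q_0)$. Consider the following system for a deterministic path $\uv_t=(m_t,Q_t)$ and Gaussian row vectors $X_t,Z_t\in\RR^{k_1}$:
\begin{equation}\label{eq:mv}
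\begin{aligned}
m&=\Pi\bar m, & \dd\bar m_t&=-f(\uv_t)\,\dd t, & \bar m_0&=m_0,\\
Q_t&=\EE X_t^\top X_t,\quad X=\Pi Z, & \dd Z_t&=-X_t\sM(\uv_t)\,\dd t+\dd\Wv_t\sqrt{\sC(\uv_t)}, & Z_0&\sim\mathcal N(0,Q_0).
\end{aligned}
\end{equation}
It has a unique maximal solution, and $\sup_{t\le T}\|\uv_n(t)-\uv_t\|\to0$ in probability.
\end{theorem}

For Polyak momentum with $\tau_n\to\tau\in(0,\infty)$, the law $\pi$ is exponential and $\tau\dot X=Z-X$. Put $P=\EE X^\top(Z-X)$ and $R=\EE(Z-X)^\top(Z-X)$. It\^o's formula turns \eqref{eq:mv} into
\[
\tau\ddot m+\dot m=-f,\quad \dot Q=\frac{P+P^\top}{\tau},\quad \dot P=\frac{R-P}{\tau}-Q\sM,\quad \dot R=\sC-\frac{2R}{\tau}-\sM^\top P-P^\top\sM,
\]
with $\dot m$, $P$ and $R$ initially zero.

\begin{remark}\label{rem:sharp}
Replacing $J$ by $J\wedge\lceil T/\eps\rceil$ does not change the iterates up to time $T$. So for bounded Hessians, Theorem~\ref{thm:main} applies as soon as $\eps J\to0$ in probability. This condition is optimal. Indeed, \eqref{eq:mv} gives $\dot m_0=-\pi(\{0\})f(\uv_0)$. If $f(\uv_0)\ne0$, every $\pi\neq\delta_0$ therefore produces a limit different from that of SGD.
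\end{remark}

\section{Examples}\label{sec:ex}

We revisit the two models studied in \cite{JJS}, with $\eps=c/n$ for a constant $c>0$. For fluctuations of quadratic statistics we have $\kappa_n=\sqrt n$. We say that the memory has \emph{type $(\theta,g)$} if \eqref{eq:crit} holds with this $\kappa_n$ and
\[
\sqrt n\,\tau_n\to\theta\ge0,\qquad \sqrt n\,\gamma_n\to\theta g .
\]
Polyak momentum with $1-\beta_n=c/(\theta\sqrt n)$ has type $(\theta,\frac12)$, and so does Nesterov momentum. On the same scale, quasi-hyperbolic momentum with fixed $\nu>0$ has $g=1-\nu/2$, and a delay has $g=0$. In each case the Lindeberg condition follows from $\EE(\eps J)^2=O(1/n)$.

\subsection{Spiked Matrix and Tensor PCA}

Fix $k\ge2$, $\lambda>0$ and a unit vector $v\in\RR^n$. The data $y$ equal $\lambda v^{\otimes k}$ plus a tensor of i.i.d.\ standard Gaussians, and $L(x,y)=\|y-x^{\otimes k}\|^2$. Put $m=\langle x,v\rangle$, $r^2=\|x\|^2-m^2$ and $\alpha=2k(m^2+r^2)^{k-1}$.

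\begin{proposition}\label{prop:pca}
The model is isotropic, with $f=\alpha m-2\lambda km^{k-1}$, $\sM=\alpha$ and $\sC=2c\alpha$. Let $\rho=\sqrt n(r^2-c)$. Suppose that $(m,\rho)$ converges in law at initialization and that the memory has type $(\theta,g)$. Then $(m,\rho)$ converges weakly, on compact subsets of $(0,\infty)$, to the solution of
\begin{align*}
\dd m_t&=(2\lambda km_t^{k-1}-\alpha_tm_t)\,\dd t,\qquad \alpha_t=2k(m_t^2+c)^{k-1},\qquad \rho_t=Y_t-2\theta gc\,\alpha_t,\\
\dd Y_t&=\big[-2\alpha_t\rho_t+2\theta(1-2g)c\,\alpha_t^2\big]\dd t+4c\sqrt{k(m_t^2+c)^{k-2}(m_t^2+kc)}\,\dd W_t .
\end{align*}
Here $(m_0,Y_0)$ has the limiting initial law of $(m,\rho)$.
\end{proposition}

For $\theta=0$ this is the limit of SGD. For $\theta>0$ the offset and the corrector cannot both vanish, so the condition $\kappa_n\tau_n\to0$ in Theorem~\ref{thm:main} is sharp.

At a fixed point of $m$, the stationary mean of $\rho$ is $\theta c\alpha(1-2g)$. Thus memory lowers the mass orthogonal to the spike exactly when the Gini coefficient of its lags exceeds $\frac12$. Quasi-hyperbolic momentum with $\nu<1$ lowers it, delay raises it, and Polyak momentum is neutral. In the quasi-hyperbolic case, $1-2g=\nu-1$ agrees with the expansion on quadratics in \cite{GLZX}.

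\subsection{Single and Multi-Index Models}\label{sec:index}

In the notation \eqref{eq:mQ}, let $L(x,(a,e))=\psi(x^\top a,\Theta^\top a,e)$. Here $\psi$ is a polynomial, $a\sim\mathcal N(0,I_n)$, and $e$ is an independent noise of fixed law with all moments finite. This includes phase retrieval and the monomial links of \cite{JJS}. The population loss is a polynomial $\phi(m,Q)$. Let $\zeta\in\RR^{k_1}$ be the gradient of $\psi$ in its first argument, so that $G=a\zeta^\top$. Put
\[
f=\partial_m\phi,\qquad \sM=2\partial_Q\phi=\sM^\top,\qquad \sC=c\,\EE\zeta\zeta^\top,\qquad H(m,Q)=(-f,\ \sC-Q\sM-\sM Q).
\]

\begin{proposition}\label{prop:index}
The model is isotropic with these coefficients. Let $\uv_*$ be a zero of $H$. Suppose that $\tilde\uv_n=\sqrt n(\uv_n-\uv_*)$ converges in law at initialization and that the memory has type $(\theta,g)$. Then Theorem~\ref{thm:crit} applies to $\tilde\uv_n$, with $\hv(\tilde\uv)=DH(\uv_*)\tilde\uv$ and the following constants, evaluated at $\uv_*$:
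\begin{gather*}
\av=(0,\ \theta g\,\sC),\qquad \cv=\big(0,\ 2\theta(1-2g)\sM Q\sM-\theta g\,[\sM,[\sM,Q]]\big),\\
\Sigv=c\operatorname{Cov}\big(-\Theta^\top a\zeta^\top,\ c\,\zeta\zeta^\top-x_\perp^\top a\zeta^\top-\zeta a^\top x_\perp\big).
\end{gather*}
\end{proposition}

For Polyak momentum the corrector is the double commutator $-\frac\theta2[\sM,[\sM,Q]]$. It vanishes in single-index models, where only the initial displacement remains. With several indices, it is nonzero whenever $\sM$ and $Q$ fail to commute at the fixed point.

\section{Concluding Remarks}

The memory length at which momentum becomes visible depends on the statistic observed. It is of order $(\eps\kappa_n)^{-1}$ steps, which is $n$ for overlaps and $\sqrt n$ for fluctuations of norms. We have not described the latter fluctuations for $n^{-1}\ll1-\beta\ll n^{-1/2}$, where a $\beta$-dependent centring should be needed. It would also be of interest to find the memory corrector for coordinatewise preconditioners.

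\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:crit}}\label{app:main}

We prove the two theorems together, setting $\av=\cv=0$ for Theorem~\ref{thm:main}. We drop the subscript $n$ from $\tau,\gamma,\kappa,\Lambda$. Fix $K$ and $T$. Constants implicit in $\lesssim$ may depend on them, but not on $n$ or on any lag. The symbol $\EE_J$ averages over lags with the trajectory held fixed. Put
\[
N=\lceil T/\eps\rceil,\qquad \lag j=\min(\eps j,1),\qquad e_j=\kappa\,\eps j\,\lag j^{1/4}.
\]
Condition \eqref{eq:crit} holds in both theorems. Since $\EE e_J\le\eta^{1/4}\kappa\tau+\kappa\EE[\eps J;\eps J>\eta]$ and $e_{j+j'+1}\lesssim e_j+e_{j'}+\kappa\eps$, we have
\begin{equation}\label{eq:e}
\EE e_J\le\EE e_{J+J'+1}\to0 .
\end{equation}

Let $\cF_i=\sigma(x_0,y_1,\dots,y_i)$, $S=T\wedge\inf\{t:\|\uv_n(t)\|\ge K\}$ and $\sigma=\lceil S/\eps\rceil$. Then $\{i<\sigma\}=\{\eps i<S\}\in\cF_i$, and $x_i\in D_K$ for $0\le i<\sigma$. If $\|\uv_n(x_0)\|\ge K$ then $\sigma=0$ and there is nothing to estimate. Let $b_i,V_i,B_i$ denote $b(x_i),V(x_i),Db(x_i)$ for $0\le i<\sigma$, and zero otherwise. (We use $B_i$ only for Theorem~\ref{thm:crit}.) For $k,\ell\in\ZZ$ define
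\[
\Delta_k=-\eps\mathbf 1_{1\le k\le\sigma}\,G(x_{k-1},y_k)=-\eps b_{k-1}+\mu_k,\qquad z_\ell=x_0+\sum_{k\le\ell}\Delta_k,\qquad M_{i,\ell}=\sum_{i<k\le\ell}\mu_k .
\]
The $\mu_k$ are martingale differences. Write $F_s=\PP(J\le s)$. Summing \eqref{eq:alg} gives, for $\ell\le\sigma$,
\begin{equation}\label{eq:bary}
x_\ell=x_0+\sum_{k\le\ell}F_{\ell-k}\Delta_k=\EE_J\,z_{\ell-J}.
\end{equation}
We use \eqref{eq:bary} as the definition of $x_\ell$ for all other $\ell\in\ZZ$. Set $q_\ell=z_\ell-x_\ell$ and $\omega(j)=\max_{|i-i'|\le j}\|z_i-z_{i'}\|$. We shall compare the statistics with the linear interpolation $\Yv^n(t)$ of
\[
\Yv^n_\ell=\uv_n(x_0)+\eps\sum_{0\le i<\ell\wedge\sigma}\big[(\hv+\cv)(\uv_n(x_i))+\Gam(x_i,y_{i+1})\big].
\]

\begin{lemma}\label{lem:inc}
For all $i\in\ZZ$ and $j\ge0$,
\[
\|M_{i,i+j}\|_4+\|z_{i+j}-z_i\|_4+\|x_{i+j}-x_i\|_4\lesssim\lag j^{1/2},\qquad \|q_i\|_4\lesssim\sqrt\tau,\qquad \|\omega(j)\|_4\lesssim\lag j^{1/4}.
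\]
This uses only Definition~\ref{def:loc}(2).
\end{lemma}

\begin{lemma}\label{lem:tight}
The process $\Yv^n$ and the interpolated martingales $\eps\sum_{0\le i<\ell\wedge\sigma}\chi^u(x_i,y_{i+1})$ are tight in $C([0,T])$. At each time, the squared martingale parts of $\Yv^n$ are uniformly integrable.
\end{lemma}

In the next three lemmas, $u$ is one coordinate of $\uv_n$, and $c$ and $Y^n$ are the matching coordinates of $\cv$ and $\Yv^n$. Let $A=\nabla^2u(x_0)$, and let $P_x$ be the second-order Taylor polynomial of $u$ at $x$. Put $j_0=1+\lceil\tau/\eps\rceil$. For $\ell\ge1$ let $[\ell]$ be the largest multiple of $j_0$ strictly below $\ell$, and let $[\ell]=0$ for $\ell\le0$. Since $z_\ell$ need not lie in $D_K$, we use $\hat u_\ell=P_{x_{[\ell]}}(z_\ell)$ in place of $u(z_\ell)$.

\begin{lemma}\label{lem:corr}
In probability, $\max_{\ell\le\sigma}\big|\eps\sum_{0\le i<\ell}\big(A[q_i,b_i]+c(\uv_n(x_i))\big)\big|\to0$.
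\end{lemma}

\begin{lemma}\label{lem:taylor}
In probability, $\max_{\ell\le\sigma}|\hat u_\ell-Y^n_\ell|\to0$.
\end{lemma}

\begin{lemma}\label{lem:gap}
With $\ell=\lceil t/\eps\rceil$, in probability,
\[
\sup_{t\le S}\Big|u(x(t))-Y^n(t)+\sum_{s=0}^{\ell-1}\eps F_s(1-F_s)\,\eps\cL_nu(x_{\ell-1-s})\Big|\to0 .
\]
\end{lemma}

\begin{proof}[Proof of the theorems]
\emph{The offset.} The weights $\eps F_s(1-F_s)$, $s\ge0$, sum to $\gamma$. Also $\gamma\eps\cL_n\uv_n=\av(\uv_n)+o(1)$ on $D_K$. For Theorem~\ref{thm:main} this holds because $|\eps\cL_nu|\lesssim\kappa$. So, up to $o(1)$, the sum in Lemma~\ref{lem:gap} is a nonnegative combination of past values of $\av(\uv_n)$ with total weight at most one.

In particular, the coordinates with $a_i\equiv0$ are uniformly close to those of $\Yv^n$. By Definition~\ref{def:mem}(3), $\av(\uv_n(t))-\av(\Yv^n(t))\to0$ in probability, uniformly on $[0,S]$. Hence
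\begin{equation}\label{eq:alpha}
\sup_{t\le S}\|\uv_n(t)-\Yv^n(t)\|\le\sup_{t\le S}\|\av(\Yv^n(t))\|+o_\PP(1).
\end{equation}
For every $\eta>0$ we have $\kappa\sum_{s\ge\eta/\eps}\eps F_s(1-F_s)\le\kappa\EE[\eps J;\eps J>\eta]\to0$. So only lags below $\eta/\eps$ contribute to the sum. By tightness, $\av(\Yv^n)$ is nearly constant over such lags when $\eta$ is small. Letting $\eta\downarrow0$, and writing $\Psi(v)=v-\av(v)$, we get for each $t_0>0$
\begin{equation}\label{eq:beta}
\sup_{t_0\le t\le S}\|\uv_n(t)-\Psi(\Yv^n(t))\|\to0\quad\text{in probability.}
\end{equation}
When $\av=0$ we may take $t_0=0$, by \eqref{eq:alpha}.

\emph{Identification of the limit.} Fix $K_0$ and choose $K=K_0+1+\sup_{\|v\|\le K_0}\|\av(v)\|$. Let $(\Yv,S_\infty)$ be a subsequential limit in law of $(\Yv^n,S)$. By Definition~\ref{def:close} and \eqref{eq:beta}, the drift and the predictable bracket of $\Yv^n$ differ by $o_\PP(1)$ from
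\[
\int_0^{t\wedge S}(\hv+\cv)(\Psi(\Yv^n(s)))\,\dd s\qquad\text{and}\qquad\int_0^{t\wedge S}\Sigv(\Psi(\Yv^n(s)))\,\dd s .
\]
Here the interval $[0,t_0]$ contributes $O_\PP(t_0)$, and $t_0$ is arbitrary. By uniform integrability, $\Yv$ solves the martingale problem for \eqref{eq:sdecrit} stopped at $S_\infty$, in the filtration generated by $(\Yv_t,t\wedge S_\infty)$.

On $\{S<T\}$ we have $\|\uv_n(S)\|\ge K$. So \eqref{eq:alpha} and the choice of $K$ give
\[
\PP\Big(S<T,\ \sup_{t\le S}\|\Yv^n(t)\|<K_0\Big)\to0 .
\]
This event is open in $(\Yv^n,S)$. Hence $S_\infty\ge\vartheta:=T\wedge\inf\{t:\|\Yv_t\|\ge K_0\}$ almost surely. For an SDE with locally Lipschitz coefficients, the martingale problem stopped on leaving a ball has a unique solution \cite{SV}. Thus $\Yv_{\cdot\wedge\vartheta}$ has the law of the stopped solution of \eqref{eq:sdecrit}.

Let $p(K_0)$ be the probability that this solution reaches norm $K_0$ by time $T$. The law of $\Yv$ is within $p(K_0)$ of the law of the solution in total variation. Along the subsequence, $\limsup\PP(S<T)\le p(K_0)$. Since $p(K_0)\to0$ as $K_0\to\infty$, both theorems follow from \eqref{eq:beta}.
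\end{proof}

\subsection{Proof of Lemmas~\ref{lem:inc} and~\ref{lem:tight}}

We use Burkholder's inequality in the following form. For martingale differences $X_k$ in a Hilbert space, and a universal constant $C$,
\begin{equation}\label{eq:burk}
\Big\|\max_\ell\big\|\textstyle\sum_{k\le\ell}X_k\big\|\Big\|_4^2\le C\sum_k\|X_k\|_4^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
We have $\|\mu_k\|_4^2\lesssim\eps$ and $\|b_k\|\lesssim1$, and at most $N$ increments are nonzero. This gives the bounds on $M$ and $z$. Those on $x$ and $q$ follow from \eqref{eq:bary} by the inequalities of Minkowski and Jensen. For $\omega(j)$ with $j\ge1$, cover $[0,N]$ by $O(1/\lag j)$ blocks of length $j$. By \eqref{eq:burk}, the oscillation of $z$ on each block has fourth moment $O(\lag j^2)$. Summing over blocks gives $\EE\omega(j)^4\lesssim\lag j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
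Choose $\eta_n\downarrow0$ so slowly that Definition~\ref{def:loc}(3) holds with $\eta=\eta_n$. For either choice of $X$ there, truncate the increments $\eps X$ at level $\eta_n$ and recentre them. The discarded martingale tends to $0$ in $L^2$. The remaining one has increments at most $2\eta_n$ and conditional variances $O(\eps)$. It has bounded fourth moments by the Burkholder--Rosenthal inequality. It is tight by Aldous's criterion, and its limits are continuous because its jumps vanish \cite[Chapter VI]{JS}. Finally, the drift of $\Yv^n$ is uniformly Lipschitz.
\end{proof}

\subsection{Freezing the Hessian}

By Lemma~\ref{lem:inc}, the probability that $\|x(t)-x_0\|$ reaches $R$ by time $S$ is $O(R^{-4})$, uniformly in $n$. Lemmas~\ref{lem:corr}--\ref{lem:gap} assert convergence in probability. To prove them we may therefore fix $R$, include this hitting time in the minimum defining $S$, and let constants depend on $R$. Lemmas~\ref{lem:inc} and~\ref{lem:tight} remain valid. Definition~\ref{def:loc}(1) now gives
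\begin{equation}\label{eq:freeze}
\|A\|\lesssim\kappa,\qquad \|\nabla^2u(x(t))-A\|\lesssim1\quad\text{for }t\le S .
\end{equation}
Put $\varrho=1+\sqrt\eps\,s_n(K)$. Then for every $\cF_{k-1}$-measurable vector $v$,
\begin{equation}\label{eq:dir}
\EE\big[A[v,\mu_k]^4\mid\cF_{k-1}\big]\lesssim\eps^2\varrho^4\|v\|^4,\qquad\text{and}\qquad \tau\varrho^2\to0 .
\end{equation}
Along the segment $x^s=x+s(x'-x)$ we have $\frac{\dd}{\dd s}P_{x^s}(z)=\frac12\nabla^3u(x^s)[x'-x,z-x^s,z-x^s]$. Hence for $x,x'\in D_K$ and every $z$,
\begin{equation}\label{eq:jets}
|P_x(z)-P_{x'}(z)|\lesssim\|z-x\|^3+\|z-x'\|^3 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:corr}}

Write $O^*(r)$ for a process $X_\ell$ with $\EE\max_{\ell\le\sigma}|X_\ell|\lesssim r$. Since $q_i=\EE_J(z_i-z_{i-J})$, we must average over $j\sim w$ the sums
\[
H_j(\ell)=\eps\sum_{0\le i<\ell}A[z_i-z_{i-j},b_i].
\]
We have $H_0=0$, so let $j\ge1$. The terms with $i<j$ are $O^*(\kappa\lag j^{3/2})$, hence $O^*(e_j)$. Shifting the index in the other terms gives $H_j=\mathrm I+\mathrm{II}+\mathrm{III}+O^*(e_j)$, where
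\[
\mathrm I=-\eps^2\sum_i\sum_{k=i}^{i+j-1}A[b_k,b_{i+j}],\quad \mathrm{II}=\eps\sum_iA[M_{i,i+j},b_i],\quad \mathrm{III}=\eps\sum_iA[M_{i,i+j},b_{i+j}-b_i],
\]
and $i$ ranges over $0\le i<\ell-j$.

We use the following observation twice. Suppose that $W_i$ is $\cF_{i+j}$-measurable, $\EE[W_i\mid\cF_i]=0$ and $\|W_i\|_2\le r$. Each residue class of $i$ modulo $j$ gives a martingale with at most $N/j$ terms, and there are no terms if $j\ge N$. Doob's inequality yields
\begin{equation}\label{eq:classes}
\eps\sum_{0\le i<\ell-j}W_i=O^*\big(r\lag j^{1/2}\big).
\end{equation}
By \eqref{eq:dir}, $\|A[M_{i,i+j},b_i]\|_2\lesssim\varrho\lag j^{1/2}$. So $\mathrm{II}=O^*(\varrho\lag j)$, and $\varrho\,\EE\lag J\le\varrho\tau\to0$.

\emph{The case of Theorem~\ref{thm:main}.} By Lemma~\ref{lem:inc} and the definition of $\Lambda$,
\[
\mathrm I=O^*(\kappa\lag j),\qquad \mathrm{III}=O^*\big(\kappa\Lambda\lag j^{1/2}(\sqrt\tau+\lag j^{1/2})\big).
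\]
The averages over $j$ of these bounds are $O(\kappa\tau)$ and $O(\kappa\tau\Lambda)$. Both vanish by \eqref{eq:sub}.

\emph{The case of Theorem~\ref{thm:crit}.} Now $b$ and $Db$ are Lipschitz on $D_K$. In $\mathrm I$, replacing $b_k$ by $b_{i+j}$ costs $O^*(\kappa\lag j^{3/2})$. Restoring the first $j\wedge\ell$ indices costs $O(\kappa\eps j\lag j)$. Thus
\begin{equation}\label{eq:I}
\mathrm I=-\eps j\cdot\eps\sum_{0\le i<\ell}A[b_i,b_i]+O^*(e_j).
\end{equation}

For $\mathrm{III}$, equation \eqref{eq:bary} gives $x_{i+j}-x_i=r_i+\sum_{k=i+1}^{i+j}F_{i+j-k}\Delta_k$ with $r_i$ being $\cF_i$-measurable. Let
\[
v_i=r_i+\sum_{k=i+1}^{i+j}F_{i+j-k}\,\mu_k=x_{i+j}-x_i+O(\lag j).
\]
For $i+j<\sigma$ we have $b_{i+j}-b_i=B_iv_i+O(\lag j+\|x_{i+j}-x_i\|^2)$. Hence $\mathrm{III}=\eps\sum_iA[M_{i,i+j},B_iv_i]+O^*(e_j)$. Define
\[
W_i=A[M_{i,i+j},B_iv_i]-\eps^2\sum_{k=i+1}^{i+j}F_{i+j-k}\tr(AB_iV_{k-1}).
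\]
Orthogonality of the $\mu_k$ gives $\EE[W_i\mid\cF_i]=0$. Lemma~\ref{lem:inc} and $\eps\tr V_k\lesssim1$ give $\|W_i\|_2\lesssim\kappa\lag j$. By \eqref{eq:classes}, the $W_i$ contribute $O^*(e_j)$.

In the trace term, replacing $B_i$ by $B_{k-1}$ costs $O^*(\kappa\lag j^{3/2})$. For fixed $s=i+j-k\in[0,j)$, the index $k-1$ runs over all of $[0,\ell)$ except at most $j\wedge\ell$ values. Therefore
\begin{equation}\label{eq:III}
\mathrm{III}=\Big(\eps\sum_{s=0}^{j-1}F_s\Big)\,\eps\sum_{0\le i<\ell}\eps\tr(AB_iV_i)+O^*(e_j).
\end{equation}
Since $\sum_{s<j}F_s=\EE(j-J')_+$, the prefactors in \eqref{eq:I} and \eqref{eq:III} average to $-\tau$ and $\gamma$. By \eqref{eq:e},
\[
\EE_JH_J(\ell)=-\eps\sum_{0\le i<\ell}\big(\tau A[b_i,b_i]-\gamma\eps\tr(AB_iV_i)\big)+O^*(o(1)).
\]
Replacing $A$ by $\nabla^2u(x_i)$ costs $O(\tau)$, by \eqref{eq:freeze}. Definition~\ref{def:mem}(2) completes the proof. \qed

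\subsection{Proof of Lemma~\ref{lem:taylor}}

Let $\eta=\eps j_0$, so that $\tau\le\eta\to0$. For $1\le k\le\sigma$,
\[
\hat u_k-\hat u_{k-1}=\big[P_{x_{[k]}}(z_k)-P_{x_{[k]}}(z_{k-1})\big]+\big[P_{x_{[k]}}(z_{k-1})-P_{x_{[k-1]}}(z_{k-1})\big].
\]
The second bracket vanishes unless $k-1$ is a positive multiple of $j_0$. There are $O(1/\eta)$ such $k$. By \eqref{eq:jets} and Lemma~\ref{lem:inc}, each contributes $O(\eta^{3/2})$ in $L^1$. Their total is $O^*(\sqrt\eta)$.

The first bracket equals $\langle\nabla P_{x_{[k]}}(z_{k-1}),\Delta_k\rangle+\frac12\nabla^2u(x_{[k]})[\Delta_k,\Delta_k]$. Replacing this Hessian by $\nabla^2u(x_{k-1})$ costs $O(\eps\sqrt\eta)$ in $L^1$ per step. Taylor's theorem and \eqref{eq:freeze} give
\[
\nabla P_{x_{[k]}}(z_{k-1})=\nabla u(x_{k-1})+Aq_{k-1}+r_k,\qquad \|r_k\|\lesssim\|x_{k-1}-x_{[k]}\|^2+\|q_{k-1}\| .
\]
The vector $r_k\mathbf 1_{k\le\sigma}$ is predictable and has $L^2$ norm $O(\sqrt\eta)$. So the drift part and the martingale part of $\sum_k\langle r_k,\Delta_k\rangle$ are both $O^*(\sqrt\eta)$. What remains of the $k$th increment is
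\[
\eps\big(-\cA_nu+\eps\cL_nu+\Gamma^u\big)-\eps A[q_{k-1},b_{k-1}]+A[q_{k-1},\mu_k]+\eps^2\nabla^2u[b,\tfrac12b+\xi],
\]
with all functions evaluated at $(x_{k-1},y_k)$. By \eqref{eq:dir}, the third term sums to $O^*(\varrho\sqrt\tau)$. The fourth sums to $O^*(\eps\kappa)$, because its martingale part has variance $O(N\eps^3\kappa^2)$. By Definition~\ref{def:close} and Lemma~\ref{lem:corr}, the first two sum to $Y^n_\ell-Y^n_0+o_\PP(1)$, uniformly in $\ell\le\sigma$. Finally, $\hat u_\ell=Y^n_\ell=u(x_0)$ for $\ell\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Write $A[v]^2=A[v,v]$.

\emph{Step 1: a maximal inequality for windows.} Let
\[
\Xi_j=\max_{i\in\ZZ}\Big|A[z_{i+j}-z_i]^2-\sum_{i<k\le i+j}A[\mu_k]^2\Big| .
\]
Then $\Xi_0=0$. We claim that for $j\ge1$,
\begin{equation}\label{eq:window}
\EE\,\Xi_j\lesssim e_j+\varrho\sqrt{\eps(j-1)} .
\end{equation}
Since $\Xi_j\le\Xi_N$ for $j\ge N$, we may assume $j\le N$. Replacing $z_{i+j}-z_i$ by $M_{i,i+j}$ costs $O(\kappa\lag j(\omega(j)+\lag j))$, whose mean is $O(e_j)$. It remains to bound $\max_i|R_i|$, where
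\[
R_i=\sum_kA[v^i_k,\mu_k],\qquad v_k^i=M_{i,k-1}\mathbf 1_{i<k\le i+j}.
\]
By \eqref{eq:burk} and \eqref{eq:dir}, $\|R_i-R_{i'}\|_4^2\lesssim\eps\varrho^2\sum_k\|v^i_k-v^{i'}_k\|_4^2$.

Let $0<i'-i\le j$. The $2(i'-i)$ indices $k$ lying in exactly one of the two windows each contribute $O(\eps(j-1))$ to the sum. At most $j-1$ indices lie in both, and for these $v_k^i-v_k^{i'}=M_{i,i'}$. Hence
\[
\|R_i-R_{i'}\|_4\lesssim\varrho\sqrt{\eps(j-1)}\,\sqrt{\eps|i'-i|}.
\]
For $i'-i>j$ the same bound follows by estimating $R_i$ and $R_{i'}$ separately. Also $R_i=0$ unless $-N<i<N$. Kolmogorov's dyadic chaining now gives $\|\max_i|R_i|\|_4\lesssim\varrho\sqrt{\eps(j-1)}$, which proves \eqref{eq:window}.

\emph{Step 2: the Jensen gap.} Let $t=\eps(\ell-p)\le S$ with $p\in[0,1)$. By \eqref{eq:bary}, $x(t)=\EE_I\,z_{\ell-I}$, where $I$ is $J$ plus an independent Bernoulli$(p)$ variable. Let $I'$ be an independent copy of $I$. Since $P_{x(t)}$ is quadratic,
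\begin{equation}\label{eq:jensen}
u(x(t))=\EE_IP_{x(t)}(z_{\ell-I})-\tfrac14\,\EE_{I,I'}\nabla^2u(x(t))[z_{\ell-I}-z_{\ell-I'}]^2 .
\end{equation}
All errors below are uniform in $t\le S$.

We have $\|z_{\ell-i}-x(t)\|\le\omega(i)+\EE_J\omega(J+1)$ and $\|z_k-x_{[k]}\|\le\EE_J\omega(J+j_0)$. By \eqref{eq:jets}, the first term in \eqref{eq:jensen} equals $\EE_I\hat u_{\ell-I}+O(\EE_J\omega(J+j_0)^3)$. This error has mean $O((\tau+\eps)^{3/4})$. By Lemmas~\ref{lem:taylor} and~\ref{lem:tight}, and because $\eps J\to0$ in probability, $\EE_I\hat u_{\ell-I}=Y^n(t)+o_\PP(1)$.

In the second term, replacing $\nabla^2u(x(t))$ by $A$ costs $O(\EE_{J,J'}\omega(J+J'+1)^2)=o_\PP(1)$. Next,
\[
\EE_{I,I'}\Xi_{|I-I'|}\le\EE_{J,J'}\sum_{\iota=-1}^1\Xi_{|J-J'+\iota|}.
\]
By \eqref{eq:window}, \eqref{eq:e} and \eqref{eq:dir}, the right side has mean $O(\EE e_{J+J'+1}+\varrho\sqrt\tau)=o(1)$. So, up to $o_\PP(1)$, the quantity subtracted in \eqref{eq:jensen} is
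\[
\tfrac12\,\EE_{I,I'}\sum_{I\wedge I'\le s<I\vee I'}\tfrac12A[\mu_{\ell-s}]^2 .
\]

\emph{Step 3: the diagonal.} For $1\le k\le\sigma$, \eqref{eq:freeze} gives
\[
\tfrac12A[\mu_k]^2=\eps^2\cL_nu(x_{k-1})+\eps\chi^u(x_{k-1},y_k)+O(\|\mu_k\|^2).
\]
The partial sums of $\eps\chi^u$ are tight in $C([0,T])$. So are those of $\|\mu_k\|^2$, which have a uniformly Lipschitz compensator and a martingale part of variance $O(\eps)$. The windows have macroscopic length at most $\eps(J+J'+1)$, which tends to $0$ in probability. Hence these two terms contribute $o_\PP(1)$.

In the remaining sum, replacing $(I,I')$ by $(J,J')$ changes at most two terms, each of size $O(\eps\kappa)$. The lemma follows because $\PP(J\wedge J'\le s<J\vee J')=2F_s(1-F_s)$. \qed

\section{Proof of Theorem~\ref{thm:macro}}

\emph{The limit as a fixed point.} Let $\uv$ be a continuous path bounded by $K$. Let $\sN$ be a continuous path of matrices with $k_1$ columns and any number of rows. The linear equation
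\begin{equation}\label{eq:volterra}
Z_t=\sN_t-\int_0^t(\Pi Z)_s\sM(\uv_s)\,\dd s
\end{equation}
has a unique solution, given by its Neumann series. The $r$th term of the series is an integral over $t\ge s_1\ge\dots\ge s_r\ge0$ involving the product $\sM(\uv_{s_r})\cdots\sM(\uv_{s_1})$. Since $\Pi$ averages over the past, we can write
\[
(\Pi Z)_t=\int_{[0,t]}\sN_s\,\rho^{\uv}_t(\dd s).
\]
Here $\rho_t^{\uv}$ is a matrix-valued measure that depends neither on $\sN$ nor on its number of rows. Estimating the series term by term gives $\|\rho_t^{\uv}\|_{\rm TV}\lesssim1$ and $\|\rho^{\uv}_t-\rho_t^{\uv'}\|_{\rm TV}\lesssim\int_0^t\|\uv_s-\uv'_s\|\dd s$. Define
\[
\mathcal T(\uv)_t=\Big(\Pi\Big(m_0-\int_0^\cdot f(\uv_s)\dd s\Big)_t,\ \iint\rho^{\uv}_t(\dd s)^\top\Big[Q_0+\int_0^{s\wedge s'}\sC(\uv_r)\dd r\Big]\rho_t^{\uv}(\dd s')\Big).
\]
Taking $\sN_t=Z_0+\int_0^t\dd\Wv_s\sqrt{\sC(\uv_s)}$ shows that \eqref{eq:mv} is the equation $\uv=\mathcal T(\uv)$. It also shows that $\mathcal T(\uv)$ is continuous, with positive semidefinite second component. Moreover,
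\begin{equation}\label{eq:lip}
\|\mathcal T(\uv)_t-\mathcal T(\uv')_t\|\lesssim\int_0^t\|\uv_s-\uv_s'\|\,\dd s .
\end{equation}
Picard iteration gives a unique maximal solution.

\emph{Convergence.} Take $K>1+\sup_{t\le T}\|\uv_t\|$ and use the stopped processes of Appendix~\ref{app:main}. Let $z(t)$ and $\sN^n(t)$ interpolate $z_\ell$ and $(x_0+M_{0,\ell})_\perp$. By Lemma~\ref{lem:inc}, these paths are bounded and equicontinuous in probability, uniformly in $n$.

Couple the variables $\eps J$ so that they converge almost surely. Then \eqref{eq:bary} gives $x(t)=(\Pi z)_t+o_\PP(1)$, uniformly on $[0,S]$. By \eqref{eq:iso}, $\Theta^\top M_{0,\ell}\to0$ uniformly in $L^2$. By \eqref{eq:iso} again, $z_\perp$ solves \eqref{eq:volterra} on $[0,S]$, with $\uv=\uv_n(\cdot)$ and $\sN=\sN^n+o_\PP(1)$. Hence, uniformly on $[0,S]$,
\[
\Theta^\top x(t)=\Pi\Big(m_0-\int_0^\cdot f(\uv_n(s))\dd s\Big)_t+o_\PP(1),\qquad x_\perp(t)=\int\sN^n(s)\,\rho_t^{\uv_n}(\dd s)+o_\PP(1).
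\]

Now expand $(\sN^n_\ell)^\top\sN^n_{\ell'}$ for $\ell\le\ell'$. It is the sum of $Q(x_0)$, the diagonal $\sum_{k\le\ell}\mu_{k,\perp}^\top\mu_{k,\perp}$, and martingales of variance $O(\eps\sup_{D_K}\|V\|_{\rm op})=o(1)$. The diagonal differs from its compensator by a martingale of variance $O(\eps)$. Therefore
\[
\sN^n(s)^\top\sN^n(s')=Q_0+\int_0^{s\wedge s'\wedge S}\sC(\uv_n(r))\,\dd r+o_\PP(1).
\]
This holds for fixed $s,s'$, and then uniformly by equicontinuity. We conclude that $\uv_n=\mathcal T(\uv_n)+o_\PP(1)$ on $[0,S]$. By \eqref{eq:lip} and Gr\"onwall's inequality, $\sup_{t\le S}\|\uv_n(t)-\uv_t\|\to0$ in probability. The choice of $K$ then gives $\PP(S<T)\to0$. \qed

\section{Proofs for Tensor PCA}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
As computed in \cite{BGJ}, the noise $\xi$ is Gaussian and
\[
b=\alpha x-2\lambda km^{k-1}v,\qquad V=2\alpha I+4k(k-1)\|x\|^{2k-4}xx^\top .
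\]
This gives isotropy. It also gives Definitions~\ref{def:loc}(2) and~\ref{def:mem}(1), since $x$ is bounded on $D_K$.

Consider $(m,\rho)$. On $D_K$ we have $r^2=c+O(n^{-1/2})$. The statistic $m$ is linear with unit gradient, so it has no volatility, corrector or offset. We have $\nabla\rho=2\sqrt n\,x_\perp$ and $\nabla^2\rho=2\sqrt n(I-vv^\top)$. Gaussian moment bounds give $\|\langle\nabla\rho,\xi\rangle\|_4+s_n=O(\sqrt n)$ and $\|\chi^\rho\|_4=O(1)$. So the statistics are localizable with $\kappa_n=\sqrt n$, and $\eps\tau_ns_n^2\to0$. Next,
\[
\cA_n\rho=2\sqrt n\,\alpha r^2,\qquad \eps\cL_n\rho=2\sqrt n\,c\alpha+O(n^{-1/2}).
\]
Thus the drift of $\rho$ is $-2\alpha\rho$. Its offset is $2\theta gc\alpha$, which in the limit depends only on $m$. Its volatility is the limit of $4c\,V[x_\perp,x_\perp]$, namely $16kc^2(m^2+c)^{k-2}(m^2+kc)$.

Finally, $Db-\alpha I$ has bounded norm and rank at most two. Hence
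\[
\tau_n\nabla^2\rho[b,b]=2\theta c\alpha^2+o(1),\qquad \gamma_n\eps\tr(\nabla^2\rho\,Db\,V)=4\theta gc\alpha^2+o(1).
\]
The equation for $m$ is confining and the equation for $Y$ is linear, so there is no explosion. Theorem~\ref{thm:crit} gives the result.
\end{proof}

\section{Proofs for Single and Multi-Index Models}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
All estimates are uniform over bounded $x$. The Gaussian vector $(x^\top a,\Theta^\top a)$ has covariance blocks $m^\top m+Q$, $m$ and $I$. By Wick's formula, $\phi$ and $\sC$ are polynomials in $(m,Q)$. The chain rule gives $b=\Theta f+x_\perp\sM$. Its derivatives are bounded uniformly in $n$. Moreover, $Db$ differs from the map $v\mapsto v_\perp\sM$ by an operator of bounded norm and bounded rank.

For a unit vector $v\in\RR^{n\times k_1}$, the variable $\langle G,v\rangle=a^\top v\zeta$ has bounded moments of every order. In particular $\|V\|_{\rm op}=O(1)$. Also $\EE\|\xi\|^4=O(n^2)$. Since $\zeta$ depends on $a$ only through a projection of bounded rank,
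\[
\eps\EE\,\xi_\perp^\top\xi_\perp=\sC+O(1/n),\qquad \eps\,\xi_\perp^\top\xi_\perp=c\,\zeta\zeta^\top+O(n^{-1/2})\quad\text{in every }L^p .
\]
This proves isotropy.

For $\tilde\uv_n$, the same bounds show that $s_n$ and the $L^4$ norms of both variables in Definition~\ref{def:loc}(3) are $O(\sqrt n)$. So these statistics are localizable with $\kappa_n=\sqrt n$, and $\eps\tau_ns_n^2\to0$. Their drift is $\sqrt nH(\uv_n)+O(n^{-1/2})=DH(\uv_*)\tilde\uv_n+o(1)$. Up to $o(1)$ in $L^2$, the vector $\Gam/\sqrt n$ is the centred version of the random vector in the formula for $\Sigv$. The covariance of that vector is a polynomial in $(m,Q)$, which gives $\Sigv$.

The linear statistics have no corrector or offset. Let $u=\sqrt n\langle E,Q-Q_*\rangle$ with $E$ symmetric. Then $\nabla^2u[v,v']=2\sqrt n\langle E,v_\perp^\top v'_\perp\rangle$. Therefore
\begin{gather*}
\gamma_n\eps\cL_nu\to\theta g\langle E,\sC\rangle,\qquad \tau_n\nabla^2u[b,b]\to2\theta\langle E,\sM Q\sM\rangle,\\
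\gamma_n\eps\tr(\nabla^2u\,Db\,V)\to\theta g\langle E,\sC\sM+\sM\sC\rangle .
\end{gather*}
At $\uv_*$ we have $\sC=Q\sM+\sM Q$, so $\sC\sM+\sM\sC=[\sM,[\sM,Q]]+4\sM Q\sM$. This gives the formula for $\cv$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

The idea is that the fractional part of an iterate records its momentum, so a rough coefficient can read it. We first build a vector field and then realize it as a gradient.

\emph{The vector field.} Let $x=(x^1,x^2,x^3)\in\RR^n\times\RR^n\times\RR$, $x_0=0$ and $u=\sqrt n\,(x^3+\langle x^1,x^2\rangle)$. Let $\varphi(x)\in\RR^n$ have entries $n^{-1/2}(\mathrm{round}(nx^1_i)-nx_i^1)$, where $\mathrm{round}$ gives a nearest integer. Then $\|\varphi\|\le\frac12$.

The data are $(\eta,\zeta)$, with $\eta$ uniform on $\{\pm1\}^n$. In Case 1, $\zeta=1$. In Case 2, $\zeta$ is uniform on $\{\pm\sqrt n\}$ and independent of $\eta$. On the set $\mathcal B=\{\|x^1\|,\|x^2\|\le1\}$ let
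\[
G^1=(\eta,\,0,\,-\langle x^2,\eta\rangle),\qquad G^2=\zeta\,(0,\,\varphi,\,-\langle x^1,\varphi\rangle),
\]
and let both vanish off $\mathcal B$. Put $G=G^1+G^2$. Each of $G^1$ and $G^2$ is orthogonal to $\nabla u(x)$.

\emph{The trajectory.} Let $\sigma$ be the minimum of $\lfloor n/10\rfloor$ and the first $\ell$ with $x_\ell\notin\mathcal B$. Define $\Delta,z,q$ as in Appendix~\ref{app:main}. By \eqref{eq:bary} and Doob's inequality for $z^1$ and $z^2$, we have $\sigma=\lfloor n/10\rfloor$ with probability at least $\frac12$.

Here $q_\ell=\sum_{j\ge0}4^{-j-1}\Delta_{\ell-j}$. For $1\le\ell\le\sigma$, each entry of $nq^1_\ell$ therefore has absolute value in $[\frac16,\frac13]$, while $nz^1_\ell\in\ZZ^n$. Hence
\[
\varphi(x_\ell)=\sqrt n\,q_\ell^1,\qquad \|\varphi(x_\ell)\|^2\ge\tfrac1{36}.
\]
Since $\langle\nabla u(x_{k-1}),\Delta_k\rangle=0$, for $1\le k\le\sigma$ we get
\[
u(z_k)-u(z_{k-1})=\sqrt n\,\langle q^1_{k-1},\Delta^2_k\rangle+\sqrt n\,\langle q^2_{k-1}+\Delta_k^2,\Delta^1_k\rangle .
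\]
The first term is $-\zeta_k\|\varphi(x_{k-1})\|^2/n$. The second is a martingale difference of variance $O(n^{-2})$.

The first two components of all increments of $x$ and $z$ have norm $O(n^{-1/2})$. So
\[
\langle\nabla u(x_\ell),q_\ell\rangle=\sum_{j\ge0}4^{-j-1}\langle\nabla u(x_\ell)-\nabla u(x_{\ell-j-1}),\Delta_{\ell-j}\rangle=O(n^{-1/2}),
\]
and thus $u(z_\ell)-u(x_\ell)=O(n^{-1/2})$. It follows that
\[
u(x_\sigma)=-\frac1n\sum_{k=1}^{\sigma}\zeta_k\|\varphi(x_{k-1})\|^2+o_\PP(1).
\]
In Case 1, the normalized sum is at least $(\sigma-1)/(36n)$. In Case 2, it is a martingale with bounded fourth moment and with variance at least $\EE(\sigma-1)/(36^2n)$. In neither case does it tend to $0$ in probability.

\emph{A smooth loss with the same trajectory.} Let $\mathcal P$ be the finite set of points reachable in $n$ steps. Take $r\le n^{-10}$ smaller than half the minimal distance in $\mathcal P$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Define
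\[
L(x,y)=r^2\sum_{x'\in\mathcal P}\psi\Big(\frac{x-x'}r\Big)\Big[\sin\frac{\langle G^1(x',\eta),x-x'\rangle}{r^2}+\sin\frac{\langle G^2(x',\zeta),x-x'\rangle}{r^2}\Big].
\]
Then $\nabla L=G$ on $\mathcal P$, so the first $n$ iterates are unchanged. Within distance $r$ of $x'\in\mathcal P$,
\[
\nabla L=\theta_1(x,\eta)\,G^1(x',\eta)+\theta_2(x,\zeta)\,G^2(x',\zeta)+O(r),
\]
where $|\theta_i|\le1$ and each $\theta_i$ is even in its second argument. Elsewhere $\nabla L=0$.

The following statements hold everywhere, up to errors that are $O(n^{-5})$. In Case 1, $b=\theta_2G^2$ and $\xi=\theta_1G^1$. In Case 2, $b=0$ exactly, by symmetry. In both cases $\|b\|=O(1)$ and $\|\xi\|=O(\sqrt n)$, and $b$ and $\xi$ are orthogonal to $\nabla u$.

Let $\xi,\xi'$ be the noises at any two points, with equal or independent data. In Case 1, $\nabla^2u[\xi,\xi']=0$. In Case 2,
\[
|\nabla^2u[\xi,\xi']|\le n\big(|\langle\eta,\varphi'\rangle|+|\langle\eta',\varphi\rangle|\big),
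\]
which has second moment $O(n^2)=o(\eps^{-3})$. Also $\cL_nu=0$, because $\eta$ and $\zeta$ are independent and $\EE[\theta_1\eta]=0$. This verifies all the hypotheses of \cite{JJS}, including the cross-correlation bound $\EE\,\nabla^2u[\xi,\xi']^2=o(\eps^{-3})$, with $\hv=0$ and $\Sigv=0$. Definitions~\ref{def:loc} and~\ref{def:close} follow.

Finally, $\kappa_n\tau_n\to0$ in both cases. In Case 1, $s_n=O(\sqrt n)$, so the third condition in \eqref{eq:sub} holds. In Case 2, $\Lambda_n=0$, so the second holds. By Theorem~\ref{thm:main}, the remaining condition fails in each case. \qed

\begin{thebibliography}{99}

\bibitem{BGH} K. Balasubramanian, P. Ghosal and Y. He, \emph{High-dimensional scaling limits and fluctuations of online least-squares SGD with smooth covariance}, arXiv:2304.00707.

\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, \emph{High-dimensional limit theorems for SGD: Effective dynamics and critical scaling}, Comm. Pure Appl. Math. 77 (2024); arXiv:2206.04030.

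\bibitem{CPPS} E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi, \emph{Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models}, arXiv:2308.08977.

\bibitem{EP} K. Everett and E. Paquette, \emph{Dynamics of stochastic momentum with sparse updates in high dimensions}, arXiv:2605.28961.

\bibitem{FEGPP} D. Ferbach, K. Everett, G. Gidel, E. Paquette and C. Paquette, \emph{Dimension-adapted momentum outscales SGD}, arXiv:2505.16098.

\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, European Control Conference, 2015.

\bibitem{GJ} R. Gheissari and A. Jagannath, \emph{Universality of high-dimensional scaling limits of stochastic gradient descent}, arXiv:2512.13634.

\bibitem{GLZX} I. Gitman, H. Lang, P. Zhang and L. Xiao, \emph{Understanding the role of momentum in stochastic gradient methods}, NeurIPS, 2019; arXiv:1910.13962.

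\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit theorems for stochastic processes}, 2nd ed., Springer, 2003.

\bibitem{JJS} A. Jagannath, T. Jones-McCormick and V. Sarangian, \emph{High-dimensional limit theorems for SGD: Momentum and adaptive step-sizes}, arXiv:2511.03952.

\bibitem{MY} J. Ma and D. Yarats, \emph{Quasi-hyperbolic momentum and Adam for deep learning}, ICLR, 2019.

\bibitem{PP} C. Paquette and E. Paquette, \emph{Dynamics of stochastic momentum methods on large-scale, quadratic models}, NeurIPS, 2021; arXiv:2106.03696.

\bibitem{Pol} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4 (1964).

\bibitem{Ran} P. Rangriz, \emph{Limit theorems for stochastic gradient descent in high-dimensional single-layer networks}, arXiv:2511.02258.

\bibitem{RS} M. Rattray and D. Saad, \emph{The dynamics of matrix momentum}, ICANN, 1998.

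\bibitem{SS} D. Saad and S. A. Solla, \emph{On-line learning in soft committee machines}, Phys. Rev. E 52 (1995).

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional diffusion processes}, Springer, 2006.

\bibitem{WMWLL} R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li, \emph{The marginal value of momentum for small learning rate SGD}, ICLR, 2024; arXiv:2307.15196.

\bibitem{YV} D. Yarotsky and M. Velikanov, \emph{SGD with memory: fundamental properties and stochastic acceleration}, ICLR, 2025.

\end{thebibliography}

\end{document}
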